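# A Short Correctness Proof for a Hybrid Causal Search Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The *GFCI* algorithm of Ogarrio, Spirtes and Ramsey runs the score-based search *GES* and then corrects its output with the tests and orientation rules of *FCI*. We give a simpler proof that *GFCI* is asymptotically correct. The proof rests on one invariant: every missing edge has a separating set that agrees with the unshielded colliders. The forward phase of *GES* establishes this invariant, and each edge deletion preserves it. There is then no need to show that the output of *GES* is Markov to the distribution, or to compare it with the true partial ancestral graph. An argument about one shortest walk shows that the same invariant guarantees the removal of all false edges.

## 1. Introduction

Ogarrio et al. (2016, Theorem 7) state that *Greedy Fast Causal Inference* (*GFCI*) returns, in the large sample limit, a partial ancestral graph (PAG) representing the true causal directed acyclic graph (DAG). The difficulty is that the first stage, *GES*, fits DAGs without latent variables, and no such DAG need match the observed independencies. Nevertheless, *GFCI* accepts the missing edges and unshielded colliders of that stage without testing them.

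We show that *GES* has in effect already done the tests. Every edge it leaves out was either refused or deleted, and the parent set involved in that decision is a separating set that dictates exactly the colliders *GES* drew. So the modified collider rule of *GFCI* is the ordinary collider rule of *FCI*, applied with separating sets that were never written down.

Section 2 reviews earlier proofs, and Section 3 fixes the assumptions and the meaning of the output. Section 4 recalls the algorithm and proves the theorem. Section 5 verifies the standard orientation rules, which the original proof takes as known. Section 6 compares the two proofs.

## 2. State of the Art Proofs

The argument of Ogarrio et al. (2016), presented as a sketch, passes through four lemmas and draws on four outside results:

1. The output of *GES* is Markov to the observed distribution. With latent variables, this is due to Chickering and Meek (2002), who extend Chickering (2002) by way of the composition property.
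2. In DAGs, patterns and PAGs, non-adjacent vertices can be separated, and the separating sets determine unshielded and discriminated colliders (Spirtes et al., 1999).
3. The Possible-D-Sep search removes all false edges. This was known for the graph built by *FCI*, and is asserted for the graph built by *GFCI*.
4. The orientation rules of *FCI* are correct.

Ramsey et al. (2025) substitute other searches for *GES*, and appeal to Ogarrio et al. to justify carrying over adjacencies and colliders. We know of no earlier proof that avoids the first item.

Several of our ingredients are known. Score comparisons are treated as independence tests by Cowell (2001) and Shen et al. (2022), and Chickering and Meek (2002) read an independence off each refused insertion, as we do. Lemma 3 is a standard rerouting argument (Richardson and Spirtes, 2002; Mooij and Claassen, 2020, Proposition 1). Lemma 4 adapts the Possible-D-Sep result of Spirtes et al. (1999), from which we take the idea of restricting to ancestors. Shortest open walks are also used by Meek and Sadeghi (2026). Our contribution is the observation that *GES* maintains the invariant (Lemma 2), and the direct route from there to the theorem.

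## 3. Assumptions and Output

Let $G$ be a finite DAG with observed vertices $\mathbf O$, all other vertices being latent. The data are an i.i.d. sample of $\mathbf O$ from a distribution $P$ that is Markov and faithful to $G$. We write $\mathrm{An}(\cdot)$ for ancestors in $G$, counting each vertex as its own ancestor.

A *separator* of distinct $X,Z\in\mathbf O$ is a set $\mathbf S\subseteq\mathbf O\setminus\{X,Z\}$ given which $X$ and $Z$ are independent in $P$. By our assumptions, this is the same as $\mathbf S$ d-separating them in $G$. The *true skeleton* joins those pairs in $\mathbf O$ that have no separator. In any graph, a path $\langle X,Y,Z\rangle$ is an *unshielded triple* if $X$ and $Z$ are non-adjacent.

**Walks.** A *walk* is a path in which vertices and edges may repeat. An interior occurrence of a vertex is a *collider* if both of its edges point into it, and a *non-collider* otherwise. A walk is *open given* $\mathbf S$ if all its colliders and none of its non-colliders are in $\mathbf S$. We use d-separation in its walk form: $X,Z\notin\mathbf S$ are d-connected given $\mathbf S$ iff an open walk joins them (Shachter, 1998; Koster, 2002). Following arrows along a walk leads to a collider or an end, so

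$$\text{a walk from } X \text{ to } Z \text{ in } G \text{ that is open given } \mathbf S \text{ lies in } \mathrm{An}(\mathbf S\cup\{X,Z\}).\tag{1}$$

**Large samples.** As in Ogarrio et al., the independence test is consistent, and the score is constant on Markov equivalence classes and *locally consistent*. Local consistency means that, with probability tending to one, an acyclic addition of $Z\to X$ to a DAG $H$ on $\mathbf O$ lowers the score if $\mathbf{Parents}(X,H)$ is a separator of $X,Z$, and raises it otherwise. There are finitely many possible tests and comparisons, so with probability tending to one they are all correct. We fix a sample on which they are.

**Output.** A PAG has edges $\to$, $\leftrightarrow$, $\circ\!\!\to$ and $\circ\!\!-\!\!\circ$. Let $\mathbf{O\text{-}Equiv}(G)$ be the class of DAGs having the same d-separations over $\mathbf O$ as $G$.

- A PAG is *sound* if it has the true skeleton and, on each edge between $A$ and $B$, a tail at $A$ implies that $A$ is an ancestor of $B$ in every member of the class, while an arrowhead at $A$ implies that it is an ancestor of $B$ in none.
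- It is *complete* if a circle at $A$ implies that $A$ is an ancestor of $B$ in some members and not in others.

A PAG is commonly said to represent $G$ when it is sound (Colombo et al., 2012, Definition 3.1). The definition of Ogarrio et al. also has clauses for circles, which ask for completeness. We cover both readings.

## 4. The *GFCI* Algorithm

### 4.1 *FCI*

*FCI* begins orienting with the following rule.

**R0.** For each unshielded triple $\langle X,Y,Z\rangle$, take a separator of $X,Z$. If it omits $Y$, put arrowheads at $Y$ on both edges.

Its final step, step G, applies rules R1–R4 until none applies. The *complete version* of step G then does the same with R8–R10. Section 5 lists these rules.

**Theorem 1** (Spirtes et al., 1999; Zhang, 2008) *Put circles on all edges of the true skeleton, and apply R0 and then step G, using any separator whenever one is called for. (a) The result is a sound PAG. (b) With the complete version of step G, it is also complete.*

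This is item 4 of Section 2. It assumes that the true skeleton and separators are already in hand, and supplying them is our task. Section 5 proves (a) and says exactly what is quoted for (b).

### 4.2 *GES*

*GES* moves between Markov equivalence classes of DAGs on $\mathbf O$. A forward move adds an edge to some member of the current class, and a backward move deletes one. It makes score-raising forward moves until none remains, then score-raising backward moves until none remains, and returns the pattern of the final class. The faster implementation *FGS* has the same output. All members of a class, and its pattern, have the same adjacencies and unshielded colliders (Verma and Pearl, 1990).

### 4.3 Greedy Fast Causal Inference (*GFCI*)

**Algorithm 1** (Ogarrio et al., 2016). Let $PAT$ be the output of *GES*.

- **A′.** Let $Q$ have the adjacencies of $PAT$, with circles at all endpoints.
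- **B.** For each edge between $X$ and $Z$, test sets of neighbors of $X$ and sets of neighbors of $Z$. On finding a separator, delete the edge and store the set as $\mathbf{Sepset}(X,Z)$.
- **C′.** Make an unshielded triple $\langle X,Y,Z\rangle$ of $Q$ a collider when either (i) it is an unshielded collider of $PAT$, or (ii) $X,Z$ are adjacent in $PAT$ and $Y\notin\mathbf{Sepset}(X,Z)$.
- **D.** Proceed as in B, testing the subsets of $\mathbf{PDS}(X)\setminus\{Z\}$ and of $\mathbf{PDS}(Z)\setminus\{X\}$.
- **E.** Reset all endpoints to circles.
- **F′.** Repeat C′.
- **G.** Run step G of *FCI*, searching for a separator whenever one is needed and none is stored.

The Possible-D-Sep set $\mathbf{PDS}(X)$ consists of the vertices $V\ne X$ joined to $X$ by a path in $Q$ on which every three consecutive vertices form a collider or a triangle. As in *FCI*, it is computed from the graph left by the first collider step, here C′ (Colombo et al., 2012, Definition 3.3 and Section 3.1).

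### 4.4 Proof of Correctness

Let $X,Z$ be non-adjacent in a DAG or pattern $H$ on $\mathbf O$. A *certificate* for this pair in $H$ is a separator $\mathbf S$ of $X,Z$ such that, for every common neighbor $Y$,

$$\langle X,Y,Z\rangle\text{ is a collider in }H\iff Y\notin\mathbf S.$$

Markov equivalent DAGs and their pattern have the same certificates.

**Lemma 2** *Every non-adjacent pair in $PAT$ has a certificate.*

**Proof** We first show the following.

> (∗) If adding $Z\to X$ to a DAG $H$ creates no cycle and does not raise the score, then $\mathbf{Parents}(X,H)$ is a certificate for $X,Z$ in $H$.

This set is a separator by local consistency. A common neighbor $Y$ that is a parent of $X$ is not a collider on $\langle X,Y,Z\rangle$. One that is a child of $X$ is a collider, since $X\to Y\to Z$ would form a cycle with $Z\to X$. This proves (∗).

When the forward phase stops, take any $H$ in the current class. Each non-adjacent pair can be joined without creating a cycle, by following a topological order, and no such addition raises the score. By (∗), each has a certificate.

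A backward move deletes an edge $Z\to X$ and raises the score, so (∗) gives the newly non-adjacent pair a certificate. All earlier certificates remain valid: being a separator depends only on $P$, and a deletion creates no common neighbor and reverses no arrow. ■

**Lemma 3** *Let $X,Z\notin\mathbf S$. If some walk from $X$ to $Z$ in $G$ lies in $\mathrm{An}(\mathbf S\cup\{X,Z\})$ and has no non-collider in $\mathbf S$, then $X$ and $Z$ are d-connected given $\mathbf S$.*

**Proof** If the walk has a collider $C\notin\mathbf S$, take a shortest directed path from $C$ to $\mathbf S\cup\{X,Z\}$. If the path ends in $\mathbf S$, insert it at $C$, going down and back. If it ends at $X$ or $Z$, use it in place of the part of the walk between $C$ and that end. The hypotheses still hold, and there are fewer colliders outside $\mathbf S$. Repeating this gives an open walk. ■

**Lemma 4** *Suppose that every non-adjacent pair in $Q$ has a separator, and that $Q$ has been oriented by R0. If $X,Z$ have a separator, then*

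$$\mathbf S=\big(\mathbf{PDS}(X)\cap\mathrm{An}(\{X,Z\})\big)\setminus\{Z\}$$

*is a separator of $X,Z$.*

**Proof** Otherwise, take a shortest walk from $X$ to $Z$ in $G$ that is open given $\mathbf S$. No member of $\mathbf S\cup\{X,Z\}$ occurs on it twice, or we could shorten it. By (1) it lies in $\mathrm{An}(\{X,Z\})$. Since $X,Z$ have a separator, Lemma 3 forces the walk to have a non-collider in that separator, and hence an observed non-collider.

Let $V_k$ be the first observed non-collider, and let $X=V_0,V_1,\dots,V_k$ be the observed vertices of the walk up to that point. Then $V_1,\dots,V_{k-1}$ are colliders, so they lie in $\mathbf S$, while $V_k\notin\mathbf S\cup\{X,Z\}$. In particular the $V_i$ are distinct. All latent vertices on the walk are non-colliders, because $\mathbf S\subseteq\mathbf O$. Therefore:

- The segment from $V_{i-1}$ to $V_i$ is open given any set of other observed vertices. So this pair has no separator, and is adjacent in $Q$.
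- The segment from $V_{i-1}$ to $V_{i+1}$ is open given any set of other observed vertices that contains $V_i$. So every separator of this pair omits $V_i$. Either the pair is adjacent in $Q$, or R0 made $\langle V_{i-1},V_i,V_{i+1}\rangle$ a collider.

The path $V_0,\dots,V_k$ thus shows that $V_k\in\mathbf{PDS}(X)$. Hence $V_k\in\mathbf S$, a contradiction. ■

**Theorem 5** (Ogarrio et al., 2016, Theorem 7) *Under the assumptions of Section 3, with probability tending to one, GFCI returns a sound PAG for $G$. With the complete version of step G, this PAG is also complete.*

**Proof** Attach a separator to every pair that is or becomes non-adjacent in $Q$. Use its certificate from Lemma 2 if the pair is non-adjacent in $PAT$, and its $\mathbf{Sepset}$ otherwise.

An unshielded triple $\langle X,Y,Z\rangle$ of $Q$ has both of its edges in $PAT$. Steps C′ and F′ orient it exactly when the separator attached to $X,Z$ omits $Y$. If $X,Z$ are non-adjacent in $PAT$, this is the definition of a certificate, and otherwise it is clause (ii). So C′ and F′ are applications of R0.

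By Lemma 4, step D deletes every remaining edge whose ends have a separator. Conversely, every non-adjacent pair has a separator. Thus step E leaves the true skeleton marked with circles, and Theorem 1 applies to steps F′ and G. ■

## 5. The Orientation Rules

This section concerns only the rules that *GFCI* inherits unchanged, and a reader who accepts Theorem 1 may skip it. The following lemma is a known property of ancestral graphs (Richardson and Spirtes, 2002; compare Claassen and Heskes, 2011, Lemma 4). The rules are those of Zhang (2007), and the checks are the customary ones.

On a path in the true skeleton, call an interior vertex a *sink* if it is an ancestor in $G$ of neither of its neighbors on the path.

**Lemma 6** *If $\mathbf S$ is a separator of the ends $X,Z$ of such a path, then either some sink is outside $\mathbf S$, or some interior non-sink is in $\mathbf S$.*

**Proof** Suppose not. From an interior non-sink we can step to a neighbor that is its descendant. By acyclicity, such steps end at a sink or at an end of the path. So the path lies in $\mathrm{An}(\mathbf S\cup\{X,Z\})$.

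Consecutive vertices $U,V$ have no separator. Join them in $G$ by a shortest walk that is open given $(\mathbf O\cap\mathrm{An}(\{U,V\}))\setminus\{U,V\}$. Its interior avoids $U,V$, and by (1) it lies in $\mathrm{An}(\{U,V\})$, so its non-colliders are latent. If it starts with $U\to N$, acyclicity gives $N\in\mathrm{An}(V)$, and hence $U\in\mathrm{An}(V)$. The same holds at the other end.

Concatenate these walks. Each junction at a sink is a collider, so no non-collider is in $\mathbf S$. By Lemma 3, $\mathbf S$ is not a separator, a contradiction. ■

**Proof of Theorem 1** For (a), we check by induction that each new mark is true in $G$. The argument uses only d-separations over $\mathbf O$ as input, so it applies equally to every member of $\mathbf{O\text{-}Equiv}(G)$. An arrowhead opposite a true tail is true by acyclicity. A star stands for any mark.

**R0.** By Lemma 6, the middle vertex of an unshielded triple $\langle X,Y,Z\rangle$ lies in a given separator of $X,Z$ iff it lies in $\mathrm{An}(\{X,Z\})$. So the arrowheads are true, and from then on

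$$\text{an unshielded triple }\langle X,Y,Z\rangle\text{ not drawn as a collider has }Y\in\mathrm{An}(\{X,Z\}).\tag{2}$$

**R1.** *If $A\;{*}\!\!\to B\;{\circ}\!\!-\!\!{*}\;C$ with $A,C$ non-adjacent, orient $B\to C$.* This follows from (2).

**R2.** *If $A\to B\;{*}\!\!\to C$ or $A\;{*}\!\!\to B\to C$, change $A\;{*}\!\!-\!\!{\circ}\;C$ to $A\;{*}\!\!\to C$.* If $C$ were an ancestor of $A$, transitivity would contradict the arrowhead on the starred edge of the premise.

**R3.** *If $A\;{*}\!\!\to B\leftarrow\!\!{*}\;C$ and $A\;{*}\!\!-\!\!{\circ}\;D\;{\circ}\!\!-\!\!{*}\;C$ with $A,C$ non-adjacent, change $D\;{*}\!\!-\!\!{\circ}\;B$ to $D\;{*}\!\!\to B$.* By (2), $D\in\mathrm{An}(\{A,C\})$, whereas $B\notin\mathrm{An}(\{A,C\})$.

**R4.** *Let $W_0,\dots,W_m,B,C$ be a path with $m\ge1$, with $W_0,C$ non-adjacent, and with $B\;{\circ}\!\!-\!\!{*}\;C$. Suppose each of $W_1,\dots,W_m$ is drawn as a collider on it and as a parent of $C$. Take a separator $\mathbf S$ of $W_0,C$. Orient $B\to C$ if $B\in\mathbf S$, and $W_m\leftrightarrow B\leftrightarrow C$ otherwise.*

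On the path $W_0,\dots,W_i,C$, the only interior non-sink is $W_i$. So Lemma 6 gives $W_i\in\mathbf S$ for $i=1,\dots,m$ in turn. Applied to the whole path, it then gives $B\in\mathbf S$ iff $B\in\mathrm{An}(\{W_m,C\})=\mathrm{An}(C)$. Finally, $C\notin\mathrm{An}(B)$ because $W_m\notin\mathrm{An}(B)$.

**R8–R10.** A path $U_0,\dots,U_n$ is *uncovered and potentially directed* (u.p.d.) if its consecutive triples are unshielded and no edge $U_iU_{i+1}$ has an arrowhead at $U_i$ or a tail at $U_{i+1}$. These rules change $A\;{\circ}\!\!\to C$ to $A\to C$ when, respectively:

- $A\to B\to C$ for some $B$;
- a u.p.d. path runs from $A$ to $C$, and its second vertex is distinct from and non-adjacent to $C$;
- $B\to C\leftarrow D$, and u.p.d. paths run from $A$ to $B$ and from $A$ to $D$ with distinct, non-adjacent second vertices.

The first case is transitivity. In the others, (2) makes $A$ an ancestor of $C$ or of the second vertex of one of the paths. By (2) and acyclicity, each vertex of that path is then an ancestor of the next. Hence $A\in\mathrm{An}(C)$, which proves (a).

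For (b), let $M$ be the maximal ancestral graph (MAG) of $G$, that is, the true skeleton marked according to ancestry in $G$. The checks of R0 and R4 show that these rules decide as they would by consulting $M$, whichever separators they are given. We now quote Zhang (2007, Main Theorem and Lemmas 4–5; proofs in Zhang, 2008), in the case without selection bias:

> If $M$ has no undirected edges, then after R0–R4 and R8–R10 are exhausted, with R0 and R4 consulting $M$, each remaining circle is a tail in some MAG Markov equivalent to $M$ and an arrowhead in another, neither having undirected edges.

Replacing each bi-directed edge of those MAGs by a latent common parent gives the required members of $\mathbf{O\text{-}Equiv}(G)$. ■

The condition on step G in (b) cannot be dropped, for *FCI* or for *GFCI*. If $G$ consists of $A\to B\to C$ and $A\to D\to C$, then R0–R4 leave $B\;{\circ}\!\!\to C$, although R9 shows that $B$ is an ancestor of $C$ throughout the class.

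## 6. Discussion

The original proof treats $PAT$ as a model of the distribution. It obtains d-separations in $PAT$, converts them into independencies by the Markov property, and converts those into features of the true PAG. The present proof never uses d-separation in $PAT$. It keeps one independence per missing edge, and that independence needs no updating when another edge is deleted.

| Result the original proof calls on | In the present proof |
|---|---|
| The output of *GES* is Markov to $P$ | Not needed |
| Separation lemmas for patterns and PAGs | Not needed to transfer adjacencies or colliders |
| Sufficiency of Possible-D-Sep | Proved for the graph *GFCI* builds (Lemmas 3 and 4) |
| Correctness of the orientation rules | Soundness proved; completeness quoted, and used only for the circles |

Lemma 2 is not the Markov property under another name, and its proof uses neither faithfulness nor composition. For example, take two independent fair bits and their sum modulo two. *GES* returns the empty graph, which is not Markov to this distribution, yet the empty set certifies every missing edge.

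The proof also shows how little *GFCI* needs from its first stage. Any DAG that no single acyclic edge addition improves will serve, and it may be followed by any sequence of score-raising backward moves, stopped at any point.
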